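\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{example}{Example}
\newtheorem*{remark}{Remark}

\title{Schur Stability of a Matrix Segment via an Explicit Lyapunov Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this note, a short proof is given of Y{\i}lmaz's criterion, which decides the Schur stability of a segment of real matrices by three eigenvalue tests. It is shown that the tests say exactly that one explicit formula for a Lyapunov matrix is defined along the whole segment. The formula is verified in one line, and stability follows from the intermediate value theorem. Neither the spectrum of the bialternate product nor the continuous dependence of roots is used, and no boundary crossings are classified. The criterion for polytopes with rank one differences is then deduced without quoting the Edge Theorem.
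\end{abstract}

\noindent\textbf{Keywords:} Matrix segment $\cdot$ Schur stability $\cdot$ Bialternate product $\cdot$ Stein equation $\cdot$ Matrix polytope

\section{Introduction}

A matrix $A\in\mathbb{R}^{n\times n}$ is Schur stable when each of its eigenvalues has modulus less than one. Equivalently, $A^k\to0$ as $k\to\infty$ \cite[Theorem 5.6.12]{HJ}. The Schur stable matrices do not form a convex set for $n\ge2$, so a segment with stable endpoints needs a further test.

For Hurwitz stability, eigenvalue tests for a segment were given in \cite{Bialas,FB}. In \cite{Soh}, the Schur case is treated with Kronecker products. In \cite[Theorem 2.8]{Yilmaz}, Y{\i}lmaz uses the bialternate product $A\cdot A$ to obtain a criterion with two matrices of order $n$ and one of order $n(n-1)$, and applies it to polytopes with rank one differences.

Her proof is a boundary crossing argument. The shortest form of it that we know is the guardian map method of Saydy, Tits and Abed \cite{STA}, applied to $\det(I-A)\det(I+A)\det(I-A\cdot A)$; see also \cite{JG}, and \cite{ZTL,BOM} for continuous time. That method rests on two theorems: the eigenvalues of a general matrix depend continuously on its entries, and the eigenvalues of $A\cdot A$ are the products $\lambda_i\lambda_j$, $i<j$, of those of $A$. Crossings of the unit circle at $1$, at $-1$ and at a nonreal point are then matched with the three factors.

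The aim of this note is to prove the criterion without these two theorems and without the case distinction. They are replaced by the identity
\[
 (I-AA^T)-A(A-A^T)=I-A^2,
\]
which solves the Stein equation $P-APA^T=I$ using only the inverses of $I-A$, $I+A$ and $I-A\cdot A$. Besides elementary matrix algebra, the proof uses only the intermediate value theorem and the fact that $A^k\to0$ for stable $A$.

The ingredients have their own history. The reduction of the Stein equation to $n(n-1)/2$ unknowns by a skew-symmetric matrix is due to Barnett \cite{Barnett}, after Barnett and Storey \cite{BS}, and Lemma \ref{lem:P} is a form of it. That a positive definite solution implies stability is due to Stein \cite{Stein}. Following a Lyapunov matrix along a parameter is a familiar device in robust control (see, for example, \cite{Chesi}). Our contribution is the observation that Barnett's reduction needs exactly the three inverses that the criterion tests, and so proves the criterion directly. All of these steps are proved below.

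Throughout, $n\ge2$, $d=n(n-1)/2$, and for $A_1,A_2\in\mathbb{R}^{n\times n}$ we write
\[
 C(\alpha)=\alpha A_1+(1-\alpha)A_2,\qquad [A_1,A_2]=\{C(\alpha):\ 0\le\alpha\le1\}.
\]
A set of matrices is called Schur stable if all its members are. For symmetric matrices, $X\succeq Y$ means that $X-Y$ is positive semidefinite.

\section{Schur stability of the segment between two matrices}\label{sec2}

We need two lemmas. The first solves the Stein equation, and the second restates the eigenvalue tests as nonsingularity conditions.

\begin{definition}[see \cite{Fuller}]
For $A,B\in\mathbb{R}^{n\times n}$, the bialternate product $A\cdot B$ is the $d\times d$ matrix with entries
\[
 (A\cdot B)_{ij,kl}=\tfrac12\,(a_{ik}b_{jl}-a_{il}b_{jk}+b_{ik}a_{jl}-b_{il}a_{jk}),\qquad i<j,\quad k<l.
\]
\end{definition}

This product is bilinear and commutative. Put
\[
 L_A(X)=X-AXA^T.
\]
If $X$ is skew-symmetric, so is $AXA^T$, and $(AXA^T)_{ij}=\sum_{k<l}(a_{ik}a_{jl}-a_{il}a_{jk})x_{kl}$. Thus $I-A\cdot A$ \emph{is the matrix of $L_A$ on the skew-symmetric matrices}, in the coordinates $x_{kl}$, $k<l$.

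If $A$ is Schur stable, then the three matrices
\begin{equation}\label{three}
 I-A,\qquad I+A,\qquad I-A\cdot A
\end{equation}
are nonsingular: $\pm1$ are not eigenvalues of $A$, and $L_A(X)=0$ gives $X=A^kX(A^T)^k\to0$.

\begin{lemma}\label{lem:P}
Let $A$ be any real matrix for which the matrices \eqref{three} are nonsingular. Let $S$ be the unique skew-symmetric solution of $L_A(S)=A-A^T$. Then
\begin{equation}\label{formula}
 P=(I-A^2)^{-1}(I-AS)
\end{equation}
is symmetric and satisfies $P=I+APA^T$.
\end{lemma}

\begin{proof}
We have $L_A(GX)=GL_A(X)$ whenever $G$ commutes with $A$. Hence
\[
 L_A(P)=(I-A^2)^{-1}\bigl[(I-AA^T)-A(A-A^T)\bigr]=I.
\]
Transposing gives $L_A(P^T)=I$. So the skew-symmetric matrix $P-P^T$ is annihilated by $L_A$, and is therefore zero.
\end{proof}

Let $A_1$ and $A_2$ be Schur stable. Since $C(\alpha)=A_2+\alpha(A_1-A_2)$, we have $I-C(\alpha)\cdot C(\alpha)=F_0+\alpha F_1+\alpha^2F_2$, where
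\begin{equation}\label{F}
 F_0=I-A_2\cdot A_2,\qquad F_1=-2(A_1-A_2)\cdot A_2,\qquad F_2=-(A_1-A_2)\cdot(A_1-A_2).
\end{equation}
The matrix $F_0$ is nonsingular because $A_2$ is stable. As in \cite{Yilmaz}, set
\[
 M=\begin{bmatrix}0&I_d\\-F_0^{-1}F_2&-F_0^{-1}F_1\end{bmatrix}.
\]
The next lemma is the usual linearization, and is the step that we share with \cite{Yilmaz}.

\begin{lemma}\label{lem:lin}
Let $0<\alpha\le1$. For either sign, $I\pm C(\alpha)$ is singular exactly when $1-1/\alpha$ is an eigenvalue of $(I\pm A_1)(I\pm A_2)^{-1}$. The matrix $I-C(\alpha)\cdot C(\alpha)$ is singular exactly when $1/\alpha$ is an eigenvalue of $M$.
\end{lemma}

\begin{proof}
The first claim follows from
\[
 (I\pm C(\alpha))(I\pm A_2)^{-1}=\alpha(I\pm A_1)(I\pm A_2)^{-1}+(1-\alpha)I.
\]
For the second, $\alpha M\binom{x}{y}=\binom{x}{y}$ is equivalent to $x=\alpha y$ and $(F_0+\alpha F_1+\alpha^2F_2)y=0$.
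\end{proof}

We can now prove the main theorem.

\begin{theorem}[{\cite[Theorem 2.8]{Yilmaz}}]\label{main}
A segment $[A_1,A_2]$ of real matrices with Schur stable endpoints is Schur stable if and only if
\begin{itemize}
 \item[i)] neither $(I-A_1)(I-A_2)^{-1}$ nor $(I+A_1)(I+A_2)^{-1}$ has an eigenvalue in $(-\infty,0)$,
 \item[ii)] no eigenvalue of $M$ lies in $[1,\infty)$.
\end{itemize}
\end{theorem}

\begin{proof}
The matrices \eqref{three} are nonsingular at both endpoints. By Lemma \ref{lem:lin}, conditions i) and ii) together say that they are nonsingular for every $A\in[A_1,A_2]$.

$(\Rightarrow)$: This holds for every stable $A$, as noted at \eqref{three}.

$(\Leftarrow)$: Apply Lemma \ref{lem:P} to $C=C(\alpha)$. Since matrix inversion is continuous, we obtain a continuous symmetric matrix function $P=P(\alpha)$ on $[0,1]$ with
\begin{equation}\label{stein}
 P=I+CPC^T.
\end{equation}
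By \eqref{stein}, $P\succeq0$ implies $P\succeq I$. So the continuous function $m(\alpha)=\min_{\|x\|=1}x^TP(\alpha)x$ takes no value in $[0,1)$. At $\alpha=0$, iterating \eqref{stein} gives $P\succeq A_2^kP(A_2^T)^k\to0$, so $m(0)\ge0$. By the intermediate value theorem, $m\ge1$ on all of $[0,1]$.

Now let $C^Tv=\lambda v$ with $0\ne v\in\mathbb{C}^n$. Then \eqref{stein} gives $(1-|\lambda|^2)\,v^*Pv=v^*v>0$. Since $P$ is positive definite, $|\lambda|<1$.
\end{proof}

\begin{example}
Take the nilpotent matrices
\[
 A_1=\begin{bmatrix}0&a\\0&0\end{bmatrix},\qquad A_2=\begin{bmatrix}0&0\\b&0\end{bmatrix},
\]
and put $p=\alpha a$, $q=(1-\alpha)b$. Then $\det(I\pm C)=1-pq$ and $I-C\cdot C=1+pq$, where $pq=\alpha(1-\alpha)ab$. Thus i) means $ab<4$ and ii) means $ab>-4$. Lemma \ref{lem:P} gives
\[
 S=\frac{p-q}{1+pq}\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad
 P=\frac{1}{(1-pq)(1+pq)}\begin{bmatrix}1+p^2&0\\0&1+q^2\end{bmatrix}.
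\]
Each condition keeps one factor of the denominator away from zero, and the segment is Schur stable exactly when $|ab|<4$.
\end{example}

\begin{remark}
Lemma 2.6 of \cite{Yilmaz} states that $I-A\cdot A$ is singular exactly when $A$ has a nonreal eigenvalue of modulus one. One direction fails for $A=\operatorname{diag}(2,\frac12)$. The theorem is not affected, and the proof above needs neither direction.
\end{remark}

The theorem also covers any disk $D=\{z:|z-\delta|<r\}$ with $\delta\in\mathbb{R}$ and $r>0$. The spectrum of $A$ lies in $D$ exactly when $(A-\delta I)/r$ is Schur stable, so one applies Theorem \ref{main} to $(A_1-\delta I)/r$ and $(A_2-\delta I)/r$.

\section{Robust stability of a polytope with rank one differences}\label{sec3}

In this section, Theorem \ref{main} is applied to the polytope
\begin{equation}\label{poly}
 \mathcal{A}=\operatorname{co}\{A_1,\dots,A_N\}\subset\mathbb{R}^{n\times n},
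\end{equation}
where either $A_i=B_0+bc_i^T$ for all $i$, or $A_i=B_0+b_ic^T$ for all $i$. In \cite{Yilmaz}, the passage from segments to $\mathcal A$ uses the Edge Theorem \cite{BHL}. We give instead a direct proof by the known bounded phase argument (see \cite{BCK}).

\begin{lemma}\label{lem:edge}
If every segment $[A_i,A_j]$ is Schur stable, then so is $\mathcal{A}$.
\end{lemma}

\begin{proof}
After transposing if necessary, $A_i=B_0+bc_i^T$. For $w\in\mathbb{C}$,
\[
 \det\bigl(I-w(B_0+bc^T)\bigr)=\det\begin{bmatrix}I-wB_0&wb\\c^T&1\end{bmatrix}
\]
is affine in $c$, so $A\mapsto\det(I-wA)$ preserves convex combinations on $\mathcal{A}$. A matrix $A$ is Schur stable exactly when $\det(I-wA)\ne0$ for all $|w|\le1$. Fix such a $w$.

Each path $q_i(t)=\det(I-twA_i)$, $0\le t\le1$, starts at $1$ and avoids $0$. It therefore has a continuous argument $\theta_i(t)$ with $\theta_i(0)=0$. If $|\theta_i(t)-\theta_j(t)|=\pi$ for some $t$, then a convex combination of $q_i(t)$ and $q_j(t)$ vanishes, contrary to the stability of $[A_i,A_j]$. By continuity, $\max_i\theta_i(1)-\min_i\theta_i(1)<\pi$. So all the $q_i(1)$ lie in one open half-plane bounded by a line through $0$, and no convex combination of them vanishes.
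\end{proof}

\begin{theorem}[{\cite[Theorem 3.6]{Yilmaz}}]
Suppose that $A_1,\dots,A_N$ in \eqref{poly} are Schur stable, and let $F_0^{ij},F_1^{ij},F_2^{ij}$ be the matrices \eqref{F} of the pair $(A_i,A_j)$. Then $\mathcal{A}$ is Schur stable if and only if, for all $i<j$,
\begin{itemize}
 \item[i)] neither $(I-A_i)(I-A_j)^{-1}$ nor $(I+A_i)(I+A_j)^{-1}$ has an eigenvalue in $(-\infty,0)$,
 \item[ii)] no eigenvalue of $-(F_0^{ij})^{-1}F_1^{ij}$ lies in $[1,\infty)$.
\end{itemize}
\end{theorem}

\begin{proof}
The entries of $-F_2^{ij}$ are the $2\times2$ minors of $A_i-A_j$, which has rank at most one. Hence $F_2^{ij}=0$, and the matrix $M$ of this pair is block triangular with diagonal blocks $0$ and $-(F_0^{ij})^{-1}F_1^{ij}$. By Theorem \ref{main}, i) and ii) hold exactly when $[A_i,A_j]$ is Schur stable. Lemma \ref{lem:edge} completes the proof.
\end{proof}

\section{Conclusion}

We have proved Y{\i}lmaz's segment criterion with the same hypotheses and the same test matrices as in \cite{Yilmaz}. The three tests guarantee the three inverses needed in formula \eqref{formula}. That formula solves the Stein equation along the segment, and the equation itself prevents the solution from losing positive definiteness. No eigenvalue of $C(\alpha)$ has to be followed to the unit circle, and every stable segment comes with an explicit Lyapunov matrix. The polytope criterion follows by one further use of the intermediate value theorem.

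\begin{thebibliography}{99}

\bibitem{HJ}
R.~A. Horn and C.~R. Johnson.
\emph{Matrix Analysis}. Second edition, Cambridge University Press, 2013.

\bibitem{Bialas}
S.~Bia{\l}as.
A necessary and sufficient condition for the stability of convex combinations of stable polynomials or matrices.
\emph{Bulletin of the Polish Academy of Sciences, Technical Sciences}, 33:473--480, 1985.

\bibitem{FB}
M.~Fu and B.~R. Barmish.
Maximal unidirectional perturbation bounds for stability of polynomials and matrices.
\emph{Systems \& Control Letters}, 11:173--179, 1988.

\bibitem{Soh}
C.~B. Soh.
Schur stability of convex combinations of matrices.
\emph{Linear Algebra and its Applications}, 128:159--168, 1990.

\bibitem{Yilmaz}
\c{S}.~Y{\i}lmaz.
Schur stability of matrix segment via bialternate product.
arXiv:2406.18973, 2024.

\bibitem{STA}
L.~Saydy, A.~L. Tits, and E.~H. Abed.
Guardian maps and the generalized stability of parametrized families of matrices and polynomials.
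\emph{Mathematics of Control, Signals, and Systems}, 3:345--371, 1990.

\bibitem{JG}
E.~I. Jury and S.~Gutman.
On the stability of the A-matrix inside the unit circle.
Technical Report UCB/ERL M446, University of California, Berkeley, 1974.

\bibitem{ZTL}
X.~Zhang, P.~Tsiotras, and A.~Lanzon.
An approach for computing the exact stability domain for a class of LTI parameter dependent systems.
\emph{International Journal of Control}, 79(9):1046--1061, 2006.

\bibitem{BOM}
E.~Bar-Shalom, A.~Ovseevich, and M.~Margaliot.
Guardian maps for continuous-time systems: a Lie-algebraic approach.
arXiv:2509.17016, 2025.

\bibitem{Barnett}
S.~Barnett.
Simplification of the Lyapunov matrix equation $A^TPA-P=-Q$.
\emph{IEEE Transactions on Automatic Control}, 19:446--447, 1974.

\bibitem{BS}
S.~Barnett and C.~Storey.
Stability analysis of constant linear systems by Lyapunov's second method.
\emph{Electronics Letters}, 2:165--166, 1966.

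\bibitem{Stein}
P.~Stein.
Some general theorems on iterants.
\emph{Journal of Research of the National Bureau of Standards}, 48:82--83, 1952.

\bibitem{Chesi}
G.~Chesi.
Exact robust stability analysis of uncertain systems with a scalar parameter via LMIs.
\emph{Automatica}, 49(4):1083--1086, 2013.

\bibitem{Fuller}
A.~T. Fuller.
Conditions for a matrix to have only characteristic roots with negative real parts.
\emph{Journal of Mathematical Analysis and Applications}, 23(1):71--98, 1968.

\bibitem{BHL}
A.~C. Bartlett, C.~V. Hollot, and Huang Lin.
Root locations of an entire polytope of polynomials: it suffices to check the edges.
\emph{Mathematics of Control, Signals, and Systems}, 1:61--71, 1988.

\bibitem{BCK}
S.~P. Bhattacharyya, H.~Chapellat, and L.~H. Keel.
\emph{Robust Control: The Parametric Approach}. Prentice Hall, 1995.

\end{thebibliography}

\end{document}
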